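# Minimax Width of Functional Embedding Neural Networks for Change-Point Detection in Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Functional Embedding Neural Network (FENet) detects a mean change in $T$ curves by applying a ReLU network to their Gram matrix. It can reproduce the functional CUSUM (FCUSUM) test. We ask by how much it can beat that test when its first hidden layer has $m$ nodes. For independent Gaussian curves with polynomially decaying eigenvalues, we find the minimax separation rate for every $m$, up to constant factors. The answer is a square-root law: $m$ nodes can remove the noise in about $\sqrt m$ principal components, and neither depth nor training data can increase this order. For changes of smoothness $\beta$, FENet attains the best rate among all tests exactly when $m\wedge T^2\gtrsim T^{4/(4\beta+1)}$. The lower bound rests on a statistical counterpart of the Barvinok–Pataki theorem. Outside a small exceptional event, every $m$-dimensional projection of a Wishart matrix with $C\sqrt m$ degrees of freedom has total Fisher information of Gaussian order, although it may be far from Gaussian.

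## 1 Introduction

Consider a server whose traffic is stored as one curve per day. A lasting shift in these curves can be small in norm and still be conspicuous, because it lies in a direction in which ordinary days hardly vary. To notice it, a detector must discount the directions of large routine variation. For data of this kind, Xu et al. [2026] introduced FENet, which passes a linear image of the Gram matrix of $T$ curves through a ReLU network. They proved that $T-1$ hidden nodes reproduce FCUSUM, and they reported gains from larger networks. We determine how large the gain can be at each width.

In statistical terms, the difficulty comes from the embedding. A rotation of the function space leaves the Gram matrix unchanged. Training data can therefore teach the network the eigenvalues of the noise, but not its eigenfunctions. These must be dealt with afresh in each window, using only the $m$ numbers computed by the first layer.

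Existing functional tests treat the covariance in three ways. Berkes et al. [2009] standardize finitely many principal components, Aue et al. [2018] use the unweighted norm, and Kirch et al. [2026] use a ridge weight with a fixed offset. With known covariance, optimal rates follow from Ingster [1993]. In kernel two-sample testing, Hagrass et al. [2024] improve rates by covariance regularization, and Choi et al. [2026] obtain optimality in subquadratic time. The test in our upper bound is a residual projection test of the type studied by Wang and Xu [2021] and Wang [2026]. The latter also gives power bounds for tests that see all residuals and one data-dependent quadratic form. For scalar series, Li et al. [2024] match the CUSUM test with $O(\log T)$ nodes. To our knowledge, no earlier work determines what can be detected from $m$ arbitrary linear functionals of the Gram matrix.

A natural route to a lower bound is to approximate a Wishart matrix with $r$ degrees of freedom by a Gaussian matrix. For a full block of $m$ entries, this requires $r\gg m^{3/2}$ [Bubeck et al., 2016]; Brennan et al. [2021] treat other sets of entries. Convex geometry points to a much smaller threshold. Any $m<\binom{r+2}{2}$ linear measurements of a positive semidefinite matrix are matched by one of rank at most $r$ [Barvinok, 1995, Pataki, 1998]. That theorem concerns which values are possible, whereas testing requires control of their probabilities.

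Our contributions are the following.

1. We find the minimax separation rate of FENet at every width, with no logarithmic gap.
2. We prove a smoothing theorem for arbitrary projections of Wishart matrices. It is free of the ambient dimension and holds at the optimal order $r\asymp\sqrt m$.
3. For noise of rank $r$, we show that $\binom{r+2}{2}$ is exactly the width at which arbitrarily small changes become detectable.

Section 2 describes the model and the networks. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

We first fix notation. Let $\mathcal H=L^2[0,1]$, and let $\mathbb S^n$ be the symmetric $n\times n$ matrices with the Frobenius inner product. The symbol $\|\cdot\|$ always denotes a Hilbert norm, which for matrices and operators is the Hilbert–Schmidt norm. The operator norm is $\|\cdot\|_{\rm op}$, and TV is total variation distance. A standard Gaussian matrix has independent $N(0,1)$ entries. Constants $c,C>0$ may change from line to line.

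### 2.1 Functional Time Series with a Change Point

We observe
$$X_t=\mu+\delta\,\mathbb I(t>t^*)+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $\mu,\delta\in\mathcal H$ and $t^*\in[0.1T,0.9T]$ are unknown. The $\epsilon_t$ are independent centered Gaussian curves. Their covariance $\mathcal C$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and an orthonormal eigenbasis $(\phi_j)$. Write $\delta_j=\langle\delta,\phi_j\rangle$.

We measure a change by its Mahalanobis norm, which determines the Kullback–Leibler divergence between the two regimes. For a smoothness index $\beta>0$, let
$$\Theta(\rho)=\Big\{\delta:\ \sum_j\delta_j^2/\lambda_j\ge\rho^2,\quad \sum_j j^{2\beta}\delta_j^2/\lambda_j\le1\Big\}.$$
The error of a classifier $h$ is
$$\mathrm{Err}(h,\rho)=\sup_\mu\mathbb P_{\delta=0}(h=1)+\sup_{\mu,\ t^*,\ \delta\in\Theta(\rho)}\mathbb P_\delta(h=0).$$
Fix $\alpha\in(0,1)$. The separation radius $\rho(\mathcal F)$ of a class $\mathcal F$ is the infimum of those $\rho$ for which some $h\in\mathcal F$ has $\mathrm{Err}(h,\rho)\le\alpha$.

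### 2.2 Functional CUSUM and FENet

Let $U_t=T^{-1/2}(\sum_{i\le t}X_i-\frac tT\sum_{i\le T}X_i)$. The class $\mathcal F_{\rm CUSUM}$ consists of the tests $\mathbb I\{\max_t\|U_t\|^2>\vartheta\}$ with $\vartheta>0$. The class $\mathcal F_{\rm all}$ consists of all tests, including those that know $\mathcal C$.

Let $\mathbf S_X=(\langle X_i,X_j\rangle)_{i,j\le T}$. The embedding $\tilde{\mathbf x}$ of Xu et al. [2026] stacks the vectors $\mathbf S_X\mathbf v_t$ for $t<T$, where $(\mathbf v_t)_i=\mathbb I(i\le t)/T-t/T^2$. Their class $\mathcal H_{L,\mathbf n}$ consists of the thresholded ReLU networks on $\tilde{\mathbf x}$ with hidden widths $\mathbf n=(n_1,\dots,n_L)$. We study
$$\mathcal F_m=\bigcup\{\mathcal H_{L,\mathbf n}:\ L\ge1,\ n_1\le m\}.$$
Every member of $\mathcal F_m$ is a function of $m$ linear functionals of $\mathbf S_X$. Conversely, the $\mathbf v_t$ span the vectors whose entries sum to zero. Hence one first-layer node can output $\|\sum_tc_tX_t\|^2$ whenever $\sum_tc_t=0$.

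### 2.3 A Projection Network

Let $T_1=2\lfloor T/20\rfloor$ and $k+1\le T_1/2$. Define
$$Y_0=\frac{\sum_{t>T-T_1}X_t-\sum_{t\le T_1}X_t}{\sqrt{2T_1}},\qquad Y_i=\frac{X_{2i}-X_{2i-1}}{\sqrt2},\quad 1\le i\le k+1.$$
These contrasts are orthonormal, so the $Y_i$ are independent with covariance $\mathcal C$. All are centered except $Y_0$, whose mean is $\nu=\sqrt{T_1/2}\,\delta$.

Let $P$ project onto the orthogonal complement of $Y_1,\dots,Y_k$, and set
$$D_k=\|PY_0\|^2-\|PY_{k+1}\|^2. \tag{2}$$
The $\binom{k+3}2$ first-layer outputs $\|Y_i+Y_j\|^2$, $i\le j$, determine all the $\langle Y_i,Y_j\rangle$ linearly. Later layers approximate $D_k$ from them.

## 3 Asymptotic Properties

Our main result uses the following condition on the spectrum.

**Assumption 1** *There are $a>1$ and $\kappa\ge1$ such that $\kappa^{-1}j^{-a}\le\lambda_j\le\kappa j^{-a}$ for all $j$.*

Under this assumption, constants may depend on $(a,\kappa,\beta,\alpha)$ and on nothing else.

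**Theorem 1** *Under Assumption 1, for all $T\ge T_0$ and $m\ge1$,*
$$\rho^2(\mathcal F_m)\asymp T^{-\frac{4\beta}{4\beta+1}}+\Big\{T\,(m\wedge T^2)^{\frac{2a-1}4}\Big\}^{-\frac{2\beta}{2\beta+a}}. \tag{3}$$
*The lower bound holds for every measurable function of $m$ linear functionals of $\mathbf S_X$. The upper bound is attained by a network with at most $m^{3/2}(\log T)^C$ nodes in total, whose weights depend only on $T,m,a,\kappa,\beta,\alpha$.*

The lower bound covers every choice of weights, so it applies after training on any amount of independent data. Comparing (3) with the benchmark rates in Lemma 3 gives the following.

**Corollary 1** *Under Assumption 1, let $m=m(T)$ and $T\to\infty$.*

*[i] $\rho(\mathcal F_m)=o(\rho(\mathcal F_{\rm CUSUM}))$ if and only if $m\to\infty$.*

*[ii] $\rho(\mathcal F_m)\asymp\rho(\mathcal F_{\rm all})$ if and only if $\beta\ge1/4$ and $m\gtrsim T^{4/(4\beta+1)}$.*

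The next theorem drives the lower bound. For a subspace $\mathcal A\subset\mathbb S^n$, let $\pi_{\mathcal A}$ be the orthogonal projection onto $\mathcal A$.

**Theorem 2** *There are universal constants $C_0\ge1$ and $C,c>0$ with the following property. Let $\mathcal A\subset\mathbb S^n$ have dimension at most $m$, let $r\ge C_0\sqrt m$, and let $G$ be an $n\times r$ standard Gaussian matrix. Fix $\Omega\succeq I_r$ and $y\in\mathbb R^r$, and put $W=\pi_{\mathcal A}(G\Omega G^\top)$. Then there is a positive semidefinite operator $\mathcal I$ on $\mathcal A$ with $\operatorname{tr}\mathcal I\le Cm/r$ such that, for all $b\in\mathcal A$,*
$$\mathrm{TV}\{(Gy,W),\,(Gy,W+b)\}\le\langle b,\mathcal Ib\rangle^{1/2}+e^{-cr/\sqrt m}.$$

**Remark 1** *The operator $\mathcal I$ plays the role of Fisher information. If $\Omega=I_r$ and $\dim\mathcal A=m$, then $W$ has covariance $2rI$. A Gaussian vector with this covariance has Fisher information of trace $m/(2r)$, the same order. The condition on $r$ is also of the right order. For $\mathcal A=\mathbb S^{r+1}$, the matrix $W$ is singular and $W+\varepsilon I$ is not, so their distance is one for every $\varepsilon>0$.*

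The square-root law persists without Assumption 1, and for individual changes.

**Theorem 3** *Consider model (1) with any spectrum and $\mu=0$. Put $d_m(\delta)=\sup_{h\in\mathcal F_m}|\mathbb P_\delta(h=1)-\mathbb P_0(h=1)|$.*

*[i] If $k\ge C_0\sqrt m$ and $\lambda_k>0$, then for every $\delta$, with universal constants,*
$$d_m(\delta)\le C\,(kT\|\delta\|^2/\lambda_k)^{1/2}+e^{-ck/\sqrt m}.$$

*[ii] Let $\mathcal C$ have rank $r\ge1$, and fix $T\ge20r$ and $t^*$. If $m\ge\binom{r+2}2$, then $d_m(\delta)=1$ for every $\delta$ outside the range of $\mathcal C$. If $m<\binom{r+2}2$, then $d_m(\delta)\to0$ as $\|\delta\|\to0$.*

## 4 Examples

Take Brownian noise, for which $a=2$, and let $\beta=1/2$. The rates are as follows.

| Detector | Squared separation radius |
|---|---|
| FCUSUM, or FENet of fixed first-layer width | $T^{-1/3}$ |
| FENet with $m=T-1$ | $T^{-7/12}$ |
| FENet with $m\gtrsim T^{4/3}$ | $T^{-2/3}$ |
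| Best test with known covariance | $T^{-2/3}$ |

In general, a first layer of width $T-1$ permits the optimal rate exactly when $\beta\ge3/4$. The class $\mathcal H_{1,T-1}$ and the depthwise convolutional class of Xu et al. [2026] both use $T-1$ linear functionals of $\mathbf S_X$. For $\beta<3/4$, both therefore miss the optimal rate by a power of $T$.

Their simulations use a first layer of 256 nodes. Since $\binom{23}2\le256<\binom{24}2$, such a layer can cancel noise of rank 21 completely, but not noise of rank 22.

## 5 Conclusion and Discussion

The first-layer width sets the detection rate of FENet. Removing $k$ principal components costs order $k^2$ nodes, and reading the Gram matrix of about $k$ contrasts is a rate-optimal way to spend them.

Our results concern independent Gaussian noise. This is a special case of the model of Xu et al. [2026], so the lower bounds also limit uniform guarantees in their setting. We have not proved the upper bound under dependence. That bound also uses several layers and prescribed weights. Whether one hidden layer attains (3), and whether training finds suitable weights, remain open.

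## References

A. Aue, G. Rice, and O. Sönmez. Detecting and dating structural breaks in functional data without dimension reduction. *JRSS B*, 80:509–529, 2018.

A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13:189–202, 1995.

I. Berkes, R. Gabrys, L. Horváth, and P. Kokoszka. Detecting changes in the mean of functional observations. *JRSS B*, 71:927–946, 2009.

M. Brennan, G. Bresler, and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011, 2021.

S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Struct. Algorithms*, 49:503–532, 2016.

S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *IMRN*, 2018.

I. Choi, S. Pandey, and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470, 2026.

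K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

O. Hagrass, B. Sriperumbudur, and B. Li. Spectral regularized kernel two-sample tests. *Ann. Statist.*, 52, 2024.

N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 53:217–288, 2011.

Yu. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.*, 2, 1993.

C. Kirch, H. Ranošová, and M. Wendler. Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058, 2026.

J. Li, P. Fearnhead, P. Fryzlewicz, and T. Wang. Automatic change-point detection in time series via deep learning. *JRSS B*, 86:273–285, 2024.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50, 2022.

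D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 41, 2013.

P. Wang. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183, 2026.

R. Wang and X. Xu. Least favorable direction test for multivariate analysis of variance in high dimension. *Statistica Sinica*, 31, 2021.

C. Xu, J. You, Y. Tang, W. Li, S. Du, and J. Cao. FENet: Functional embedding neural network for change-point detection in functional time series. *NeurIPS*, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

## A Additional Theoretical Results and Proofs

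### A.1 Additional Theoretical Results

We use five standard facts, in which $G$ is standard Gaussian.

**(F1)** If $G$ is $p\times l$ with $l\le p/16$, its smallest singular value is at least $\sqrt p/2$ with probability at least $1-e^{-p/32}$ [Davidson and Szarek, 2001, Theorem II.13].

**(F2)** If $G$ has $k$ rows, then $\mathbb E\|GB\|_{\rm op}\le\sqrt k\|B\|_{\rm op}+\|B\|$ [Halko et al., 2011, Proposition 10.1]. This extends to Hilbert–Schmidt $B$ by truncation.

**(F3)** If $F$ is 1-Lipschitz and $\mathbb P(F(G)\ge F_0)\ge1/2$, then $\mathbb P(F(G)\le F_0-t)\le e^{-t^2/2}$ for $t>0$.

**(F4)** For a vector field $U$, put $\nabla^*U=\langle G,U\rangle-\operatorname{div}U$. Then $\mathbb E\langle\nabla f,U\rangle=\mathbb E f\,\nabla^*U$ and $\mathbb E(\nabla^*U)^2\le\mathbb E\|U\|^2+\mathbb E\|\nabla U\|^2$. It suffices that $f,U$ be locally Lipschitz and, with their derivatives, of polynomial growth [Nualart, 2006, Section 1.3].

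**(F5)** A ReLU network with $O(\log(1/\varepsilon))$ nodes approximates multiplication on $[-1,1]^2$ within $\varepsilon$ [Yarotsky, 2017, Proposition 3].

Fix a nonzero subspace $\mathcal A\subset\mathbb S^n$ of dimension at most $m$. For a vector or matrix $G$ with $n$ rows, define $J_GA=AG$ for $A\in\mathcal A$, and put $M(G)=J_G^*J_G$. Up to a factor of four, $M(G)$ is the Malliavin matrix of $\pi_{\mathcal A}(GG^\top)$. The first lemma is the core of the paper.

**Lemma 1** *If $\ell\ge3000\sqrt m$ and $G$ is $n\times3\ell$ standard Gaussian, then with probability at least $1/2$ the operator $M(G)$ is invertible and $\operatorname{tr}M(G)^{-2}\le784m/\ell^2$.*

The second lemma is the form in which we apply Theorem 2.

**Lemma 2** *Let $g_1,g_2,\dots$ be independent $N(0,I_n)$ vectors, let $(y_j)$ be square summable, and let $k\ge C_0\sqrt m$ with $\lambda_k>0$. Suppose that $B\in\mathbb S^n$ is a function of $(g_j)_{j>k}$ and that $\mathbb E\langle A,B\rangle^2\le v^2\lambda_k^2\|A\|^2$ for all $A\in\mathcal A$. Then adding $\pi_{\mathcal A}B$ to the second component of*
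$$\Big(\sum_jy_jg_j,\ \ \pi_{\mathcal A}\sum_j\lambda_jg_jg_j^\top\Big)$$
*changes the law of the pair by at most $Cv\sqrt{m/k}+e^{-ck/\sqrt m}$ in total variation.*

The third lemma records the benchmarks. Its first rate is that of Ingster [1993].

**Lemma 3** *Under Assumption 1, for $T\ge T_0$,*
$$\rho^2(\mathcal F_{\rm all})\asymp T^{-4\beta/(4\beta+1)},\qquad\rho^2(\mathcal F_{\rm CUSUM})\asymp T^{-2\beta/(2\beta+a)}.$$

### A.2 Proofs of Theoretical Results

**Proof of Lemma 1:** We use a leave-one-out leverage identity, as in Mourtada [2022], and follow a resolvent one sample at a time, as in Srivastava and Vershynin [2013]. The gain from $m$ to $\sqrt m$ comes from the symmetry of the matrices in $\mathcal A$, which enters in both steps.

Let $g_j$ be the columns of $G$. Fix $\varepsilon>0$ and put $\Sigma_j=(\varepsilon I+\sum_{i\le j}J_{g_i}^*J_{g_i})^{-1}$. These operators decrease in $j$.

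*Step 1: $\mathbb P(\operatorname{tr}\Sigma_{2\ell}>\sqrt m)\le1/4$.*

Let $g$ be a further independent $N(0,I_n)$ vector. Define the $n\times n$ matrices $K_0=J_g\Sigma_\ell J_g^*$ and $K=J_g\Sigma_{2\ell}J_g^*\preceq K_0$. The Woodbury identity gives
$$K_0(I+K_0)^{-1}=J_g(\Sigma_\ell^{-1}+J_g^*J_g)^{-1}J_g^*.$$
By exchangeability of $g,g_1,\dots,g_\ell$, its expected trace is at most $m/(\ell+1)$. Let $\Pi$ be the spectral projection of $K_0$ for eigenvalues above one. Since $x\wedge1\le2x/(1+x)$,
$$\mathbb E\operatorname{rank}\Pi+\mathbb E\operatorname{tr}(\Pi^\perp K_0)\le2m/\ell. \tag{4}$$

By symmetry, $J_g^*g_j=J_{g_j}^*g$. Hence, with $G'=(g_{\ell+1},\dots,g_{2\ell})$,
$$\mathbb E\|K^{1/2}G'\|^2=\mathbb E\sum_{j=\ell+1}^{2\ell}g^\top J_{g_j}\Sigma_{2\ell}J_{g_j}^*g=\mathbb E\operatorname{tr}\Big(\Sigma_{2\ell}\sum_{j=\ell+1}^{2\ell}J_{g_j}^*J_{g_j}\Big)\le m.$$
Because $G'$ is independent of $K_0$, (4) gives
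$$\mathbb E\|K^{1/2}\Pi^\perp G'\|^2\le\mathbb E\|K_0^{1/2}\Pi^\perp G'\|^2\le2m.$$
Together these imply $\mathbb E\|K^{1/2}\Pi G'\|^2\le6m$.

Let $\mathcal E=\{\Pi G'G'^\top\Pi\succeq(\ell/4)\Pi\}$. By (4), Markov's inequality and (F1), $\mathbb P(\mathcal E^c)\le32m/\ell^2+e^{-\ell/32}$. On $\mathcal E$,
$$\operatorname{tr}K\le\frac4\ell\|K^{1/2}\Pi G'\|^2+\operatorname{tr}(\Pi^\perp K_0),$$
so $\mathbb E[\mathbb I_{\mathcal E}\operatorname{tr}K]\le26m/\ell$.

Given $g_1,\dots,g_{2\ell}$, the variable $\operatorname{tr}K$ is a nonnegative quadratic form in $g$ with mean $\operatorname{tr}\Sigma_{2\ell}$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/12$. Therefore
$$\mathbb P(\operatorname{tr}\Sigma_{2\ell}>\sqrt m)\le12\,\mathbb P(\operatorname{tr}K>\sqrt m/2)\le12\Big(\frac{52\sqrt m}\ell+\frac{32m}{\ell^2}+e^{-\ell/32}\Big)\le\frac14.$$

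*Step 2: decay of $\operatorname{tr}\Sigma_j^2$.*

Condition on $g_1,\dots,g_j$ and suppose that $\Sigma=\Sigma_j$ has trace at most $\sqrt m$. Let $A_i$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\sigma_i$. Now write $g=g_{j+1}$ and $K=J_g\Sigma J_g^*=\sum_i\sigma_i(A_ig)(A_ig)^\top$. Then
$$0\preceq\Sigma_{j+1}=\Sigma-\Sigma J_g^*(I+K)^{-1}J_g\Sigma\preceq\Sigma.$$
With $q_i=\mathbb E(A_ig)^\top(I+K)^{-1}A_ig$, it follows that
$$\mathbb E\operatorname{tr}\Sigma_{j+1}^2\le\mathbb E\operatorname{tr}(\Sigma\Sigma_{j+1})=\operatorname{tr}\Sigma^2-\sum_i\sigma_i^3q_i. \tag{5}$$

Choose an orthonormal basis of $\mathbb R^n$ in which $S=\sum_i\sigma_iA_i^2$ is diagonal, with entries $s_1\ge\dots\ge s_n$. Note that $\sum_ps_p=\operatorname{tr}\Sigma$. Let $B_i$ be the lower triangular matrix with $(B_i+B_i^\top)/2=A_i$. Then $\langle A_l,B_i\rangle=\mathbb I(l=i)$, $\|B_i\|^2\le2$, and
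$$\operatorname{tr}(B_i^\top SB_i)\le2d_i,\qquad d_i:=\sum_{p,q}(s_p\wedge s_q)(A_i)_{pq}^2.$$
Every square matrix $H$ satisfies $\mathbb E(g^\top Hg)^2\le(\operatorname{tr}H)^2+2\|H\|^2$. Thus
$$\mathbb E(B_ig)^\top(I+K)B_ig=\|B_i\|^2+\sum_l\sigma_l\mathbb E(g^\top A_lB_ig)^2\le2+\sigma_i+4d_i.$$
Since $\mathbb E\langle A_ig,B_ig\rangle=1$, the Cauchy–Schwarz inequality gives $1/q_i\le2+\sigma_i+4d_i$.

By Jensen's inequality, and then Bessel's inequality $\sum_i(A_i)_{pq}^2\le1$,
$$\sum_id_i^2\le\sum_{p,q}(s_p\wedge s_q)^2\le\sum_{p,q}s_ps_q\le m.$$
Also $\sum_i\sigma_i^2\le m$, so $(\sum_iq_i^{-2})^{1/2}\le7\sqrt m$. Hölder's inequality now yields
$$\sum_i\sigma_i^3q_i\ge\frac{(\operatorname{tr}\Sigma^2)^{3/2}}{7\sqrt m}.$$

On the event $\operatorname{tr}\Sigma_{2\ell}\le\sqrt m$, let $u_j=\mathbb E[\operatorname{tr}\Sigma_j^2\mid g_1,\dots,g_{2\ell}]$ for $j\ge2\ell$. By (5) and Jensen's inequality, $0<u_{j+1}\le u_j-u_j^{3/2}/(7\sqrt m)$. Hence $u_{j+1}^{-1/2}\ge u_j^{-1/2}+1/(14\sqrt m)$, and so $u_{3\ell}\le196m/\ell^2$.

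By Markov's inequality and Step 1, $\operatorname{tr}\Sigma_{3\ell}^2\le784m/\ell^2$ with probability at least $9/16$. These events decrease as $\varepsilon\downarrow0$, which proves the lemma. ∎

**Proof of Theorem 2:** We integrate by parts along a vector field that translates $W$. This is the usual device of Malliavin calculus; Bubeck and Ganguly [2018] use a related one for Wishart matrices.

Let $\ell=\lfloor(r-1)/3\rfloor$ and $p=3\ell$, with $C_0$ large enough for Lemma 1. Choose an $r\times p$ matrix $O$ with orthonormal columns orthogonal to $\Omega^{-1}y$. Then $\bar G=GO$ is standard Gaussian. Write $J=J_{\bar G}$ and $M=M(\bar G)$.

*Step 1: a cutoff.* Let $F=(\operatorname{tr}M^{-2})^{-1/4}$, with $F=0$ if $M$ is singular. In terms of the singular values $s_i$ of $J$, we have $\partial F/\partial s_i=(F/s_i)^5$, and these derivatives sum to at most one. Each $s_i$ is 1-Lipschitz in $\bar G$, so $F$ is too.

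Put $F_0=(\ell^2/(784m))^{1/4}\ge4$. Let $\psi$ equal zero for $F\le F_0/4$, equal one for $F\ge F_0/2$, and be linear in $F$ between. Then $\|\nabla\psi\|\le1$. Lemma 1 and (F3) give
$$\mathbb E(1-\psi^2)\le e^{-F_0^2/8}\le e^{-cr/\sqrt m}. \tag{6}$$
The set $\mathcal G=\{F\ge F_0/4\}$ contains the support of $\psi$. On it,
$$\operatorname{tr}M^{-2}\le Cm/r^2,\qquad\operatorname{tr}M^{-1}\le(m\operatorname{tr}M^{-2})^{1/2}\le Cm/r. \tag{7}$$
In particular $M^{-1}$ is bounded on $\mathcal G$, which justifies each use of (F4) below.

*Step 2: the vector field.* For $b\in\mathcal A$, put $A=M^{-1}b$, $V=A\bar G$ and $\Phi=\|V\|^2=\langle b,M^{-1}b\rangle$. Let $H$ range over the standard basis of $\mathbb R^{n\times p}$. Put $\Xi_H=JM^{-1}(\partial_HM)A$ and $\|\Xi\|^2=\sum_H\|\Xi_H\|^2$.

Since $\sum_H\partial_H^2M=2pI$, differentiation gives
$$\partial_HV=AH-\Xi_H,\qquad\partial_H\Phi=-\langle V,\Xi_H\rangle,\qquad\Delta\Phi=2\|\Xi\|^2-2p\|A\|^2.$$
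By homogeneity, $\langle\bar G,\nabla\Phi\rangle=-2\Phi$. Applying (F4) to the field $\psi^2\nabla\Phi$ with $f=1$, we obtain
$$\begin{aligned}\mathbb E\psi^2(\|\Xi\|^2+\Phi)&=p\,\mathbb E\psi^2\|A\|^2-\mathbb E\psi\langle\nabla\psi,\nabla\Phi\rangle\\&\le p\,\mathbb E\psi^2\|A\|^2+\tfrac12\mathbb E\psi^2\|\Xi\|^2+\tfrac12\mathbb E\,\mathbb I_{\mathcal G}\Phi.\end{aligned}$$
Since $\|\nabla V\|^2\le2p\|A\|^2+2\|\Xi\|^2$, it follows that
$$\mathbb E\psi^2\|\nabla V\|^2\le C\,\mathbb E\,\mathbb I_{\mathcal G}(r\|A\|^2+\Phi). \tag{8}$$

*Step 3: integration by parts.* Regard $\psi$ and $U=VO^\top\Omega^{-1}$ as functions of $G$. Then $\|U\|\le\|V\|$ and $\|\nabla U\|\le\|\nabla V\|$. The derivative of $Gy$ along $U$ is $Uy=0$. The derivative of $W$ along $U$ is
$$\pi_{\mathcal A}(V\bar G^\top+\bar GV^\top)=2MA=2b.$$
Define $\xi_b=\frac12\{\nabla^*(\psi U)-\langle\nabla\psi,U\rangle\}$, which is linear in $b$. For smooth $f$ with values in $[0,1]$ and bounded derivatives, (F4) gives
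$$\frac d{dt}\mathbb E\psi^2f(Gy,W+tb)=\mathbb E\,\psi\,\xi_b\,f(Gy,W+tb).$$
Integrating over $t\in[0,1]$ and using (6) proves the stated inequality with $\langle b,\mathcal Ib\rangle=\mathbb E\xi_b^2$.

Finally, (F4) and (8) give
$$\mathbb E\xi_b^2\le C\,\mathbb E\,\mathbb I_{\mathcal G}\langle b,(rM^{-2}+M^{-1})b\rangle.$$
Summing over an orthonormal basis of $\mathcal A$ and using (7) gives $\operatorname{tr}\mathcal I\le Cm/r$. ∎

**Proof of Lemma 2:** Condition on $(g_j)_{j>k}$. Apply Theorem 2 with $r=k$, $\Omega=\operatorname{diag}(\lambda_j/\lambda_k)_{j\le k}$ and $b=\pi_{\mathcal A}B/\lambda_k$. The operator $\mathcal I$ is deterministic, so $\mathbb E\langle b,\mathcal Ib\rangle\le v^2\operatorname{tr}\mathcal I$. Average and apply Jensen's inequality. ∎

**Two constructions.** The next two proofs share the following. First, if $\delta\in\Theta(\rho)$ and $\rho^2\ge2N^{-2\beta}$, the smoothness constraint gives
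$$\sum_{j\le N}\delta_j^2/\lambda_j\ge\rho^2/2. \tag{9}$$

Second, for lower bounds we take $\mu=0$, $t^*=\lfloor T/2\rfloor$ and the prior
$$\delta=(T-t^*)^{-1/2}\sum_{N<j\le2N}\sqrt{\lambda_j}\,\theta_j\phi_j,\qquad\theta_j\ \text{independent }N(0,\tau). \tag{10}$$
With probability at least $1-8/N$, we have $\sum_j\theta_j^2\in[\tau N/2,3\tau N/2]$. Suppose that
$$\tau N/T\asymp\gamma N^{-2\beta} \tag{11}$$
for a sufficiently small constant $\gamma$. On that event, $\delta\in\Theta(\rho)$ with $\rho^2=\tau N/(2T)$. Hence
$$\mathrm{Err}(h,\rho)\ge1-8/N-|\mathbb P_{\rm prior}(h=1)-\mathbb P_0(h=1)|. \tag{12}$$

Rotate the time index so that the first basis vector is proportional to $(\mathbb I(t>t^*))_t$. This produces independent curves $Z_0,\dots,Z_{T-1}$, of which all but $Z_0$ are pure noise. The scores $x_j=\langle Z_0,\phi_j\rangle/\sqrt{\lambda_j}$ are independent $N(0,1)$ under the null. The prior only changes their variance to $1+\tau$ for $N<j\le2N$.

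**Proof of Lemma 3:** For $\mathcal F_{\rm all}$, take $N=\lceil T^{2/(4\beta+1)}\rceil$. By (9) and Chebyshev's inequality, the chi-squared test on the first $N$ standardized scores of $Y_0$ succeeds when $\rho^2\ge C(N^{-2\beta}+\sqrt N/T)$. Conversely, $\tau=\gamma/\sqrt N$ satisfies (11), and Pinsker's inequality bounds the last term of (12) by $\gamma$.

For FCUSUM, take $N=\lceil T^{1/(2\beta+a)}\rceil$. Under the null, $\max_t\|U_t\|$ converges in law to the supremum norm of an $\mathcal H$-valued Brownian bridge with covariance $\mathcal C$ [Aue et al., 2018, Theorem 1]. This limit has a continuous distribution, being the norm of a nonzero centered Gaussian element of a separable Banach space. The convergence and continuity are uniform over Assumption 1, since the admissible sequences $(\sqrt{\lambda_j})$ form a compact subset of $\ell^2$.

A change adds to $(U_t)$ a deterministic sequence whose maximal norm lies between $0.09\sqrt T\|\delta\|$ and $\sqrt T\|\delta\|/4$. So FCUSUM succeeds if $T\|\delta\|^2\ge C$, and by (9) this holds when $\rho^2\ge C'N^{-2\beta}$.

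Conversely, let $\delta=\sqrt{\gamma/T}\,\phi_N$. For small $\gamma$ it belongs to $\Theta(\rho)$ with $\rho^2\asymp\gamma N^{-2\beta}$, and it moves $\max_t\|U_t\|$ by at most $\sqrt\gamma$. By continuity of the limit law, every threshold has error above $\alpha$ when $\gamma$ is small and $T$ is large. ∎

**Proof of Theorem 1:** Put
$$k_*=T^{2/(4\beta+1)},\qquad N_k=(Tk^{a-1/2})^{1/(2\beta+a)}.$$
Then $N_{k_*}=k_*$, and $N_k\ge k$ for $k\le k_*$. The right side of (3) is of order $N_k^{-2\beta}$ at $k=\min(\sqrt m,T,k_*)$.

***Upper bound.*** Let $k=\lfloor\min(\sqrt m/3,T/40,k_*)\rfloor$, and let $k_0$ be a large constant. If $k<k_0$, threshold the single node $\|Y_0\|^2$. This succeeds once $\|\nu\|^2\ge C$, which by (9) holds for $\rho^2\ge C'N_1^{-2\beta}$.

Now let $k\ge k_0$, so that $\binom{k+3}2\le m$. Call an event *likely* if its probability can be made at least $1-\alpha/20$ by the choice of constants.

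*Step 1: the remaining noise.* We follow the range-finder argument of Halko et al. [2011]. Let $l=\lfloor k/16\rfloor$, let $\Lambda=\operatorname{diag}(\lambda_j)$, and let the rows of $G$ be the standardized scores of $Y_1,\dots,Y_k$. A unit vector $v$ in the range of $P$ satisfies
$$G_{\le l}\Lambda_{\le l}^{1/2}v_{\le l}=-G_{>l}\Lambda_{>l}^{1/2}v_{>l}.$$
By (F2), it is likely that $\|G_{>l}\Lambda_{>l}^{1/2}\|_{\rm op}\le C\sqrt{k\lambda_k}$. With (F1), this gives $\|\Lambda_{\le l}^{1/2}v_{\le l}\|^2\le C\lambda_k$ for all such $v$. Hence $\|P\mathcal CP\|_{\rm op}\le C\lambda_k$.

The $j$th eigenvalue of $P\mathcal CP$ is also at most $\lambda_j$. It is therefore likely that
$$w:=\|P\mathcal CP\|\le C\sqrt k\,\lambda_k. \tag{13}$$

*Step 2: the remaining signal.* Let $\mathcal K$ be the contraction with $\mathcal K\phi_j=(1\wedge\lambda_k/\lambda_j)^{1/2}\phi_j$. For $\nu\ne0$, put $e=\mathcal K\nu/\|\mathcal K\nu\|$, and for $u\in\mathbb R^k$ put $\mathsf Yu=\sum_{i=1}^ku_i\mathcal KY_i$. Since $\mathbb E\|\mathsf Y^*e\|^2\le k\lambda_k$, it is likely that $|\langle e,\mathsf Yu\rangle|\le C\sqrt{k\lambda_k}\|u\|$ for all $u$.

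Choose a subspace of dimension $16k$ in $e^\perp\cap\operatorname{span}(\phi_1,\dots,\phi_{16k+1})$. On it, the covariance of $\mathcal KY_i$ is at least $\lambda_{16k+1}I$. By (F1), it is likely that the projection of $\mathsf Yu$ onto this subspace has norm at least $c\sqrt{k\lambda_k}\|u\|$ for all $u$.

Writing $t=\langle e,\mathsf Yu\rangle$, we get $\|e-\mathsf Yu\|^2\ge(1-t)^2+ct^2\ge c'$. Since $\mathcal K$ is a contraction,
$$z:=\|P\nu\|^2\ge\min_u\|\mathcal K\nu-\mathsf Yu\|^2\ge c'\|\mathcal K\nu\|^2.$$
Take $N=\lceil N_k\rceil\ge k$ and $\rho^2=C_2N^{-2\beta}$ with $C_2\ge2$. For $\delta\in\Theta(\rho)$, (9) then gives
$$z\ge cT\lambda_N\rho^2\ge cC_2\sqrt k\,\lambda_k. \tag{14}$$

*Step 3: the test.* Given $P$, the statistic $D_k$ has mean $z$ and variance at most $4w^2+4wz$. Let $\vartheta=C_1\sqrt k\lambda_k$. Choose $C_1$ large, and then $C_2$ large. By (13), (14) and Chebyshev's inequality, $D_k\le\vartheta$ is likely under the null, and $D_k\ge2\vartheta$ is likely under each alternative.

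*Step 4: the later layers.* Let $\Gamma$ be the Gram matrix of $Y_1,\dots,Y_k$. Then $\|PY_i\|^2=\|Y_i\|^2-\mathbf c_i^\top\Gamma^{-1}\mathbf c_i$, where $\mathbf c_i=(\langle Y_i,Y_j\rangle)_{j=1}^k$. By Markov's inequality and (F1), it is likely that all inner products are bounded by $T^C$ and that the spectrum of $\Gamma$ lies in $[T^{-C},T^C]$.

Use the Newton–Schulz iteration $B_0=T^{-C}I$, $B_{i+1}=2B_i-B_i\Gamma B_i$. It satisfies $I-\Gamma B_i=(I-\Gamma B_0)^{2^i}$ and $0\preceq B_i\preceq\Gamma^{-1}$. So $O(\log T)$ iterations give $D_k$ within $\vartheta/8$.

Each iteration uses $O(k^3)$ multiplications and amplifies small errors by at most a fixed power of $T$. It therefore suffices to multiply with accuracy $\exp(-C\log^2T)$. By (F5) and rescaling, $k^3(\log T)^C$ nodes compute $D_k$ within $\vartheta/4$. Thresholding at $3\vartheta/2$ gives error at most $\alpha$.

***Lower bound.*** We may assume $m\le T^2$, because $\mathbf S_X$ has at most $T^2$ entries. Let $k=\lceil C_3\sqrt m\rceil$, where $C_3\ge C_0$ is a large constant. If $k>k_*$, the claim follows from Lemma 3, so suppose that $k\le k_*$.

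Put $Q=\lceil4\kappa^2\rceil$, so that $\lambda_{Qk}\le\lambda_{2k}/2$. Use the prior (10) with
$$N=(Q+1)\lceil N_k\rceil,\qquad\tau N\lambda_N=\gamma\sqrt k\,\lambda_k.$$
These choices satisfy (11). Define the disjoint index sets
$$I_1=(k,2k],\qquad I_2=(Qk,(Q+1)k],\qquad I_3=(N,2N],\qquad I=I_1\cup I_2\cup I_3.$$

*Step 1: reduction.* Let $g_j\in\mathbb R^{T-1}$ hold the $j$th standardized scores of $Z_1,\dots,Z_{T-1}$. Split the Gram matrix of the $Z_t$ into its corner, the rest of its first row, and the remaining block. There is a subspace $\mathcal A\subset\mathbb S^{T-1}$ of dimension at most $m$ such that our $m$ functionals are determined by
$$\Big(\sum_j\lambda_jx_j^2,\ \ \sum_j\lambda_jx_jg_j,\ \ \pi_{\mathcal A}\sum_j\lambda_jg_jg_j^\top\Big).$$
Let $\mathsf Q_x$ be the law of this triple given $x$.

*Step 2: matching two moments.* Suppose that $x$ and $x'$ agree outside $I$ and that
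$$\sum_{j\in I}\lambda_jx_j^2=\sum_{j\in I}\lambda_jx_j'^2,\qquad\sum_{j\in I}\lambda_j^2x_j^2=\sum_{j\in I}\lambda_j^2x_j'^2>0. \tag{15}$$
Then $y=(\lambda_jx_j)_{j\in I}$ and $y'=(\lambda_jx_j')_{j\in I}$ have equal norms. Let $O$ be a plane rotation with $Oy=y'$, so that $\|O-\mathrm{Id}\|=\sqrt2\|y-y'\|/\|y\|$. The matrix $E=O^\top\Lambda_IO-\Lambda_I$ has trace zero, and $\|E\|\le2\lambda_k\|O-\mathrm{Id}\|$.

In the triple for $x'$, replace $G_I=(g_j)_{j\in I}$ by $G_IO^\top$, which has the same law. The result is the triple for $x$, with $\pi_{\mathcal A}(G_IEG_I^\top)$ added to its last component. Since $\operatorname{tr}E=0$, we have $\mathbb E\langle A,G_IEG_I^\top\rangle^2=2\|A\|^2\|E\|^2$. Lemma 2 gives
$$\mathrm{TV}(\mathsf Q_x,\mathsf Q_{x'})\le C\sqrt{m/k}\,\frac{\|y-y'\|}{\|y\|}+e^{-ck/\sqrt m}. \tag{16}$$

*Step 3: a coupling.* We couple null scores $x$ with prior scores $x'$ so that (15) usually holds. Set $x'=x$ outside $I$ and $x'=\sqrt{1+\tau}\,x$ on $I_3$. This increases the two sums in (15) by
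$$d_1=\tau\sum_{j\in I_3}\lambda_jx_j^2,\qquad d_2=\tau\sum_{j\in I_3}\lambda_j^2x_j^2\le\lambda_kd_1,$$
where $\mathbb Ed_1\le\gamma\sqrt k\lambda_k$. We cancel both increases by rescaling $I_1$ and $I_2$.

For $l=1,2$, write $x_{I_l}=\sqrt{R_l}\,\omega_l$, where $R_l\sim\chi_k^2$ is independent of the uniform unit vector $\omega_l$. Put $p_l=\sum_{j\in I_l}\lambda_j\omega_{lj}^2$ and $q_l=\sum_{j\in I_l}\lambda_j^2\omega_{lj}^2$. Then
$$p_l\ge c\lambda_k,\qquad\lambda_{2k}\le q_1/p_1\le\lambda_k,\qquad 0\le q_2/p_2\le\lambda_{2k}/2.$$
So the system $\sum_l\eta_l(p_l,q_l)=(d_1,d_2)$ has a unique solution, and $|\eta_l|\le Cd_1/\lambda_k$. In particular $\mathbb E|\eta_l|\le C\gamma\sqrt k$. The solution is independent of $(R_1,R_2)$.

The $\chi_k^2$ density is unimodal and bounded by $k^{-1/2}$, so $\mathrm{TV}(\chi_k^2,\chi_k^2-\eta)\le|\eta|/\sqrt k$. Condition on $\omega_1,\omega_2$ and the scores outside $I_1\cup I_2$. By maximal coupling, there are independent $\chi_k^2$ variables $R_1',R_2'$ with $R_l'=R_l-\eta_l$ for both $l$, except with probability at most $(|\eta_1|+|\eta_2|)/\sqrt k$. Set $x'_{I_l}=\sqrt{R_l'}\,\omega_l$. Then $x'$ has exactly the law of the scores under the prior.

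Let $\mathcal E$ be the event that the coupling succeeds and $R_1,R_2\ge k/2$. Then $\mathbb P(\mathcal E^c)\le C\gamma+16/k$. On $\mathcal E$, condition (15) holds, $\|y\|\ge c\sqrt k\lambda_k$, and
$$\|y-y'\|\le\lambda_k\frac{|\eta_1|+|\eta_2|}{\sqrt{k/2}}+\tau\lambda_N\|x_{I_3}\|.$$
The right side has expectation at most $C\gamma\lambda_k$, because $N\ge k$.

*Step 4: conclusion.* Averaging (16) over the coupling gives, for every function $h$ of the triple,
$$|\mathbb P_{\rm prior}(h=1)-\mathbb P_0(h=1)|\le C\gamma+\frac{16}k+C\gamma\frac{\sqrt m}k+e^{-ck/\sqrt m}.$$
Choose $C_3$ large and $\gamma$ small. Then (12) gives $\mathrm{Err}(h,\rho)>\alpha$ for some $\rho^2\asymp N_k^{-2\beta}$ that does not depend on $h$. ∎

**Proof of Corollary 1:** The first term of (3) is $o(T^{-2\beta/(2\beta+a)})$ because $a>1$. The second term is $o(T^{-2\beta/(2\beta+a)})$ exactly when $m\to\infty$. With Lemma 3, this proves [i]. The second term is at most a constant times the first exactly when $m\wedge T^2\gtrsim k_*^2$, which proves [ii]. ∎

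**Proof of Theorem 3:** Let $u$ be the unit vector proportional to $(\mathbb I(t>t^*))_t$, and put $\zeta=\sqrt{T-t^*}\,\delta$. With independent $g_j\sim N(0,I_T)$,
$$\mathbf S_X=\sum_j(\sqrt{\lambda_j}\,g_j+\zeta_ju)(\sqrt{\lambda_j}\,g_j+\zeta_ju)^\top. \tag{17}$$

[i] We may assume that $\gamma:=T\|\delta\|^2/\lambda_k\le1$. Setting $\zeta_1,\dots,\zeta_k$ to zero changes the law of the data by at most $\sqrt\gamma$ in total variation. The remaining change adds to $\mathbf S_X$ the matrix
$$B=u\xi^\top+\xi u^\top+\|\zeta_{>k}\|^2uu^\top,\qquad\xi=\sum_{j>k}\sqrt{\lambda_j}\,\zeta_jg_j.$$
The covariance of $\xi$ is at most $\gamma\lambda_k^2I$, so $\mathbb E\langle A,B\rangle^2\le5\gamma\lambda_k^2\|A\|^2$. Lemma 2 and $m\le k^2$ complete the proof.

[ii] With $\binom{r+2}2$ nodes, the first layer supplies the Gram matrix of $Y_0,\dots,Y_r$. Its determinant vanishes under the null. It is almost surely positive when $\delta$ is outside the range of $\mathcal C$. By (F5), later layers approximate the determinant uniformly on compact sets, so $d_m(\delta)=1$.

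Now let $\mathcal A\subset\mathbb S^T$ have dimension below $\binom{r+2}2$, and let $G=(g_1,\dots,g_r)$. We first show that $J_G$ is almost surely injective, a generic form of the Barvinok–Pataki count. Put
$$\mathcal A_j=\{A\in\mathcal A:Ag_1=\dots=Ag_j=0\},\qquad e_j=\dim(\mathcal A_{j-1}g_j)=\dim\mathcal A_{j-1}-\dim\mathcal A_j.$$
By symmetry, $\mathcal A_jg_{j+1}\subset(\mathcal A_{j-1}g_{j+1})\cap g_j^\perp$. The space $\mathcal A_{j-1}g_{j+1}$ is independent of $g_j$. Its dimension is almost surely $e_j$, since $\dim(\mathcal A_{j-1}g)$ is maximal for almost every $g$. Hence $e_{j+1}\le(e_j-1)_+$.

If $\mathcal A_r\ne\{0\}$, then almost surely $e_{r+1}\ge1$. This forces $\dim\mathcal A\ge1+2+\dots+(r+1)$, a contradiction. So $J_G$ is injective, and the map $f(G)=\pi_{\mathcal A}(G\Lambda G^\top)$ has surjective derivative almost everywhere.

Suppose that $\delta_i\to0$ while $d_m(\delta_i)$ stays bounded away from zero. Choose nearly optimal classifiers, and consider the subspaces spanned by their first-layer functionals. Along a subsequence these have a common dimension, and orthonormal bases of them converge to a basis of some $\mathcal A$.

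By (17), in these bases the observed functionals under $\delta_i$ and under the null are polynomial maps of $G$. Both sequences of maps converge to $f$ coefficientwise. Near any point where $f$ has surjective derivative, complete all the maps to local diffeomorphisms with the same linear coordinates. The change-of-variables formula and Scheffé's lemma show that the local image measures converge in total variation. Such points have full measure, so both laws converge in total variation to the law of $f(G)$. This contradicts the choice of $\delta_i$. ∎
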